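# Sampling Semiconcave Potentials in Any Dimension: A Partition-Function Bound for Hybrid Dynamics and Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from the Gibbs distribution of a nonconvex potential on $\mathbb R^d$ that has a Hessian bounded from above and grows at least quadratically. We bound the cost of sampling by a single ratio $\kappa$ of partition functions, which involves neither the positions of the wells nor the heights of the barriers. The upper bounds hold up to factors polynomial in $d$ and logarithmic in the other parameters. A hybrid dynamics that switches between temperatures across level sets of the potential converges in relative entropy on the time scale $\kappa$, in units of inverse curvature. If the potential also obeys a matching quadratic upper bound, simulated tempering with approximately correct weights relaxes in $\kappa$ steps, and a self-tuning derivative-free algorithm samples with $\kappa$ evaluations. Without that upper bound, $\kappa^2$ evaluations suffice. In every dimension, no algorithm can improve the linear dependence on $\kappa$ in the worst case. The main tool is a pointwise comparison between the heat flow of a Gibbs density and the Gibbs density at a higher temperature.

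## 1. Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a potential and $\varepsilon=1/\beta>0$ a temperature. For $s>0$, set
$$
\pi_s(x)=\frac{e^{-sF(x)}}{Z(s)},\qquad Z(s):=\int_{\mathbb R^d}e^{-sF(x)}\,dx. \tag{1}
$$
We want to draw samples from the Gibbs distribution $\pi:=\pi_\beta$. The overdamped Langevin dynamics $dX_t=-\nabla F(X_t)\,dt+\sqrt{2\varepsilon}\,dW_t$ preserves $\pi$, but it needs a time exponential in $1/\varepsilon$ to cross an energy barrier. Common remedies let the temperature vary, either as an auxiliary variable [11] or as a function of the energy [2, 4, 9].

Engquist, Ren and Yang [5] proposed *hybrid dynamics*, which use different Gibbs-preserving diffusions on the two sides of a level set of $F$. They prove convergence in relative entropy, at a rate that does not improve on the Langevin rate. They also prove that a suitable interface shortens the transition time in a radial double well. They ask how to choose the interfaces systematically, particularly for complex landscapes in high dimension.

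The same difficulty arises for tempering. Bounds that are polynomial in $d$ usually start from a decomposition into pieces that mix rapidly [16], such as the components of a mixture of log-concave translates [6, 7, 18]. Two Gaussians of unequal variances can already make tempering exponentially slow [17]. Beyond mixtures, Son [14] obtains a spectral gap of order at least $\varepsilon^{12}$ for simulated tempering on double wells on the torus, with constants depending on the potential and the dimension. The closest work is that of Rudzis [12], who bounds the relaxation time of parallel tempering through the partition function. His bound is a polynomial in $\beta$ whose degree is proportional to the typical size of $\beta(F-\min F)$. For the family (1) this size is of order $d$ even for a quadratic potential, and his high-dimensional applications use families tailored to the model. For general smooth potentials, the worst-case number of queries is at least exponential in $d$ [8].

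This work gives a bound that needs no decomposition and has only polynomial factors in the dimension. We assume that $\nabla^2F\preceq LI$ and that $F$ grows at least quadratically. No lower bound on the Hessian is needed. Define
$$
K(r,s):=\frac{Z(r)\,Z(s-r)}{Z(s)}\left(\frac{L\,r(s-r)}{2\pi s}\right)^{d/2},
\qquad
\kappa:=\sup_{0<r<s\le\beta}K(r,s). \tag{2}
$$
Roughly speaking, $\kappa$ counts the wells of curvature $L$ needed to account for the partition function. It depends on $F$ only through the volumes of its sublevel sets. With $\Lambda$ the logarithmic factor defined in (3), we prove the following.

- A hybrid dynamics whose interfaces are determined by $Z$ converges in relative entropy at rate at least $cL/(\kappa d^2\Lambda^3)$ (Theorem 3.4). Its interfaces can be chosen so that the mean speed of its clock is at most $Cd\Lambda$.
- Suppose that $F$ also obeys a matching quadratic upper bound. Then simulated tempering with random walk Metropolis moves, a suitable ladder, and weights correct within a factor of two has relaxation time at most $C\kappa d^2\Lambda^2$ (Theorem 4.2). An algorithm that knows neither $Z$ nor $\kappa$ samples $\pi$ with $\kappa d^4$ evaluations of $F$, up to logarithms (Theorem 4.3).
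- Without the upper bound, $\kappa^2$ evaluations suffice, up to factors polynomial in $d$ and logarithms (Theorem 4.4).
- In the worst case over potentials with a given bound on $\kappa$, every algorithm needs a number of queries proportional to that bound, even with access to derivatives (Theorem 5.1).

The idea is to move mass between wells by adding Gaussian noise, a motion that ignores the barriers. We show that a noisy sample of $\pi$ is nowhere more than $\kappa$ times as likely as a sample of a hotter Gibbs distribution (Theorem 3.1). The heat flow is therefore a flow of congestion $\kappa$, in the spirit of the multicommodity flow method [13].

Section 2 defines the hybrid dynamics, and Section 3 proves the comparison and the convergence rate. Section 4 treats the discrete algorithms. Section 5 contains the lower bound. Section 6 evaluates $\kappa$ in high-dimensional examples, and Section 7 concludes.

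## 2. Hybrid dynamics on a ladder of level sets

### 2.1 Assumptions

Let $F_*:=\inf F>-\infty$, $0<m\le L$ and $R>0$. The following two assumptions are in force throughout.

**(F-a)** The function $F(x)-\frac L2|x|^2$ is concave.

**(F-b)** $F(x)-F_*\ge\frac m2(|x|-R)_+^2$ for all $x$.

For a $C^2$ potential, (F-a) says that $\nabla^2F\preceq LI$. An upper bound by any positive definite matrix reduces to this case by a linear change of variables. The next assumption is used only where stated.

**(F-c)** $F(x)-F_*\le\frac m2(|x|+R)^2$ for all $x$.

We enlarge $R$, if necessary, so that $mR^2\ge\varepsilon$, and we set
$$
\Lambda:=\log\left(2+d+LR^2/\varepsilon\right). \tag{3}
$$
Then $\Lambda\ge1$ and $\Lambda\ge\log(L/m)$.

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\gamma_t$ for the density of $\mathcal N(0,tI)$, $P_tf:=f*\gamma_t$, and $G$ for a standard Gaussian vector. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$. In the combination $2\pi$, the symbol $\pi$ is the usual number.

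Adding a constant to $F$ changes neither $\kappa$ nor any of the dynamics below. We therefore take $F_*=0$ in the analysis; no algorithm uses the value of $F_*$. With
$$
N(s):=\left(\frac{sL}{2\pi}\right)^{d/2}Z(s),
\qquad\text{we have}\qquad
K(r,s)=\frac{N(r)N(s-r)}{N(s)}. \tag{4}
$$

### 2.2 Basic properties of the tempered densities

**Lemma 2.1.** *Let $x_*$ be a minimizer of $F$, and let $0<s\le\beta$.*

*(i) For every $x$ there is a vector $g$, equal to $\nabla F(x)$ for almost every $x$, such that*
$$
F(y)\le F(x)+g\cdot(y-x)+\tfrac L2|y-x|^2\quad\text{for all }y,
\qquad |g|^2\le2LF(x). \tag{5}
$$
*Moreover, $|x_*|\le R$ and $F(y)\le\frac L2|y-x_*|^2$.*

*(ii) We have $\gamma_{1/(sL)}(\cdot-x_*)\le N(s)\pi_s$ and*
$$
1\le N(s)\le2(4eLR^2/\varepsilon)^{d/2}\le e^{Cd\Lambda}.
$$

*(iii) We have $\int_{|x|\ge2R}e^{sm|x|^2/16}\,\pi_s\,dx\le(8L/m)^{d/2}$.*

*Proof.* (i) The first inequality in (5) is the supergradient inequality for the concave function in (F-a). Taking $y=x-g/L$ and using $F(y)\ge0$ gives the second. In particular $g=0$ at $x_*$. The bound $|x_*|\le R$ follows from (F-b).

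(ii) The pointwise bound follows from (i), and integrating it gives $N(s)\ge1$. The ball of radius $2R$ has volume at most $(2\pi e/d)^{d/2}(2R)^d$, and $F\ge m|x|^2/8$ outside it. Hence
$$
N(s)\le(4esLR^2/d)^{d/2}+(4L/m)^{d/2}.
$$
The upper bound follows because $L/m\le LR^2/\varepsilon$.

(iii) Since $N(s)\ge1$, we have $\pi_s\le(sL/2\pi)^{d/2}e^{-sm|x|^2/8}$ for $|x|\ge2R$. Integrating gives the claim. ∎

We call $s_1<\dots<s_J=\beta$ an *admissible ladder* if
$$
s_1=\frac1{64d^2\Lambda LR^2},\qquad
s_{j+1}\le\Big(1+\frac1d\Big)s_j,\qquad
Z(s_j)\le e\,Z(s_{j+1}). \tag{6}
$$
Note that $s_1\le\beta/(64d^2\Lambda)$ and $\log(\beta/s_1)\le C\Lambda$. We abbreviate $p_j:=\pi_{s_j}$ and $Z_j:=Z(s_j)$. Since $F\ge0$, the last condition in (6) gives
$$
\pi_s\le e\,p_j\qquad\text{for }s_j\le s\le s_{j+1}. \tag{7}
$$

**Lemma 2.2.** *(i) There is a universal $c_0\in(0,1]$ such that, with $\eta:=c_0/(d\Lambda)$,*
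$$
Z(s)\le e\,Z((1+\eta)s)\qquad\text{for all }0<s\le\beta .
$$
*Hence the geometric ladder $s_{j+1}=\min\{(1+\eta)s_j,\beta\}$ is admissible. It has $J\le Cd\Lambda^2$ levels.*

*(ii) There is an admissible ladder, depending on $F$, with $J\le Cd\Lambda$.*

*Proof.* (i) The function $\log Z$ is convex. Together with Lemma 2.1 (ii), this gives
$$
\log\frac{Z(s)}{Z((1+\eta)s)}\le2\eta\log\frac{Z(s/2)}{Z(s)}\le2\eta\log\big(2^{d/2}N(s/2)\big)\le C\eta d\Lambda .
$$

(ii) Take each $s_{j+1}\le\beta$ as large as (6) allows. Every step but the last increases $\log s$ by $\log(1+1/d)$ or decreases $\log Z$ by $1$. The total change of $\log s$ is at most $C\Lambda$. That of $\log Z$ is at most $\frac d2\log(\beta/s_1)+\log N(s_1)\le Cd\Lambda$. ∎

### 2.3 The hybrid dynamics

As in [5], we specify a Gibbs-preserving diffusion through its conductance density $w=a\pi$, where $a$ is the diffusion coefficient. Given an admissible ladder, we choose
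$$
w(x):=\max_{1\le j\le J}\frac{p_j(x)}{s_j},
\qquad
\mathcal E(f):=\int|\nabla f|^2\,w\,dx. \tag{8}
$$
Let $\Omega_j$ be the set where $j$ is the largest index attaining the maximum. Each $\log(p_j/s_j)$ is an affine function of $F$ with slope $-s_j$. The sets $\Omega_j$ are therefore energy bands, some possibly empty, and the colder levels occupy the lower bands. The generator $\pi^{-1}\nabla\cdot(w\nabla f)$ is
$$
\mathcal Lf=v\,\big(s_j^{-1}\Delta f-\nabla F\cdot\nabla f\big),
\qquad v:=p_j/\pi,\qquad\text{in }\Omega_j. \tag{9}
$$
In $\Omega_j$, the process is Langevin dynamics at temperature $1/s_j$, run on a clock of speed $v$. As in [5], the diffusion coefficient is continuous across the interfaces and the drift may jump.

To define the process, we close the form $\mathcal E$ from $C_c^\infty(\mathbb R^d)$ in $L^2(\pi)$. This is possible because $w$ and $\pi$ are positive and locally Lipschitz, and it requires no regularity of the interfaces. Since $\int w<\infty$, a cutoff argument shows that constants lie in the domain and have zero energy. The process is thus conservative and reversible with respect to $\pi$.

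**Remark 2.3.** Any diffusion converges faster on a faster clock, so a rate must be read together with the clock speed. Here the mean speed in equilibrium is
$$
\int v\,\pi\,dx=\sum_j p_j(\Omega_j)\le J .
$$
Section 4 gives bounds directly in terms of evaluations of $F$.

## 3. Heat flow comparison and exponential convergence

### 3.1 A pointwise comparison

**Theorem 3.1 (Heat flow comparison).** *Let $0<r<s$ and $t=(1/r-1/s)/L$. Then*
$$
\pi_s*\gamma_t\le K(r,s)\,\pi_r\qquad\text{everywhere on }\mathbb R^d. \tag{10}
$$
*In particular, $K(r,s)\ge1$.*

*Proof.* Put $r':=s-r$, so that $t=r'/(Lrs)$. Fix $x$. For $y\in\mathbb R^d$, let $u:=(rx+r'y)/s$. Then $x-u=\frac{r'}s(x-y)$, and (F-a) gives
$$
rF(x)+r'F(y)\le sF(u)+\frac{Lrr'}{2s}|x-y|^2=sF(u)+\frac{|x-u|^2}{2t}.
$$
We exponentiate and integrate in $u$, using $du=(r'/s)^d\,dy$:
$$
\int e^{-sF(u)}e^{-|x-u|^2/(2t)}\,du\le\Big(\frac{r'}s\Big)^dZ(r')\,e^{-rF(x)}.
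$$
Dividing by $(2\pi t)^{d/2}Z(s)$ gives (10), because $(r'/s)^2/t=Lrr'/s$. Integrating (10) gives $K(r,s)\ge1$. ∎

The proof compares one cold sample with the weighted average of two hot ones. Related averages are used for exact simulation in Monte Carlo fusion [3]. For $F=\frac L2|x|^2$, we have $K=1$ and (10) is an equality. This exactness is what keeps factors of the form $C^d$ out of the estimates below.

We also need to bound $N$ at high temperatures.

**Lemma 3.2.** *If $s\le\beta/(d\Lambda)$, then $N(s)\le C\kappa$.*

*Proof.* By (4), $(N(r)/\kappa)^2\le N(2r)/\kappa$ whenever $2r\le\beta$. Let $n$ be the largest integer with $2^ns\le\beta$, so that $2^n\ge d\Lambda/2$. Iterating, and using $\kappa\ge1$ and Lemma 2.1 (ii), we obtain $(N(s)/\kappa)^{2^n}\le e^{Cd\Lambda}$. The claim follows. ∎

### 3.2 Exponential rate for the hybrid dynamics

Let $\tau:=1/(s_1L)=64d^2\Lambda R^2$ and $\varphi:=\gamma_\tau(\cdot-x_*)$.

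**Lemma 3.3.** *Let $f\in C_c^\infty(\mathbb R^d)$ and $\bar f:=\int f\varphi\,dx$. For every $s\in[\beta/2,\beta]$,*
$$
\|f-\bar f\|_{\pi_s}^2\le\frac{C\kappa d\Lambda^2}L\,\mathcal E(f). \tag{11}
$$

*Proof.* Let $T:=\tau d/(d+1)$. Then $\tau-T\ge32d\Lambda R^2\ge1/(sL)$, and so $1/s+LT\le1/s_1$. We estimate $f-P_Tf$ and $P_Tf-\bar f$ separately.

For $0<u\le\sqrt T$, we have $\partial_uP_{u^2}f(x)=\mathbb E[G\cdot\nabla f(x+uG)]$. By Cauchy–Schwarz,
$$
|\partial_uP_{u^2}f|^2\le d\,P_{u^2}|\nabla f|^2 .
$$
Let $r(u):=(1/s+Lu^2)^{-1}$, which lies in $[s_1,\beta]$. By (10), (7) and (8),
$$
\pi_s*\gamma_{u^2}\le\kappa\,\pi_{r(u)}\le e\kappa\,r(u)\,w .
$$
Hence $\|\partial_uP_{u^2}f\|_{\pi_s}^2\le ed\kappa\,r(u)\,\mathcal E(f)$. Since $sLT\le\beta/s_1$, integration in $u$ gives
$$
\|f-P_Tf\|_{\pi_s}\le\sqrt{ed\kappa\,\mathcal E(f)}\int_0^{\sqrt T}\frac{du}{\sqrt{1/s+Lu^2}}
\le C\Lambda\sqrt{\frac{d\kappa\,\mathcal E(f)}L}. \tag{12}
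$$

For the second term, we use $\frac{|y-x_*|^2}\tau\le\frac{|y-x|^2}T+\frac{|x-x_*|^2}{\tau-T}$. It gives
$$
\gamma_T(y-x)\le\Big(\frac\tau T\Big)^{d/2}\varphi(y)\exp\frac{|x-x_*|^2}{2(\tau-T)}
\le C\varphi(y)\exp\frac{|x|^2}{32d\Lambda R^2}.
$$
Since $sm\ge1/(2R^2)$, Lemma 2.1 (iii) yields $\int e^{|x|^2/(32R^2)}\pi_s\,dx\le e^{Cd\Lambda}$. By Jensen's inequality, $\int e^{|x|^2/(32d\Lambda R^2)}\pi_s\,dx\le C$. Therefore $\pi_s*\gamma_T\le C\varphi$.

Lemmas 2.1 (ii) and 3.2 give $\varphi\le C\kappa p_1\le C\kappa s_1w$. Using Jensen's inequality and the Gaussian Poincaré inequality, we conclude that
$$
\|P_Tf-\bar f\|_{\pi_s}^2\le C\int(f-\bar f)^2\varphi\,dx
\le C\tau\int|\nabla f|^2\varphi\,dx\le\frac{C\kappa}L\,\mathcal E(f).
$$
Together with (12), this proves (11). ∎

We write $\operatorname{Ent}_\pi(h):=\int h\log h\,d\pi-\int h\,d\pi\,\log\int h\,d\pi$.

**Theorem 3.4.** *Assume (F-a) and (F-b), and fix an admissible ladder. For every $f$ in the domain of $\mathcal E$,*
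$$
\operatorname{Var}_\pi(f)\le\frac{C\kappa d\Lambda^2}L\,\mathcal E(f),
\qquad
\operatorname{Ent}_\pi(f^2)\le\frac{C\kappa d^2\Lambda^3}L\,\mathcal E(f). \tag{13}
$$
*Consequently, the law $\rho(t)$ of the hybrid dynamics (9) satisfies*
$$
\mathrm{KL}(\rho(t)\,\|\,\pi)\le\exp\Big(-\frac{cLt}{\kappa d^2\Lambda^3}\Big)\,\mathrm{KL}(\rho(0)\,\|\,\pi),\qquad t\ge0. \tag{14}
$$

*Proof.* By density and lower semicontinuity of the entropy, it suffices to prove (13) for $f\in C_c^\infty$. The first inequality follows from (11) with $s=\beta$.

For the second, we use the Euclidean logarithmic Sobolev inequality [10, Theorem 8.14]. For $\sigma>0$ and $\psi\in H^1(\mathbb R^d)$ with $\int\psi^2=1$, it states that
$$
\int\psi^2\log\psi^2\,dx\le2\sigma\int|\nabla\psi|^2\,dx-d-\tfrac d2\log(2\pi\sigma).
$$
Let $h:=f-\bar f$. We take $\sigma=\varepsilon/L$ and $\psi$ proportional to $h\sqrt\pi$. By (5),
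$$
|\nabla(h\sqrt\pi)|^2\le\big(2|\nabla h|^2+\beta^2LFh^2\big)\pi .
$$
Since $-\log\pi=\beta F+\log Z(\beta)$, we obtain
$$
\operatorname{Ent}_\pi(h^2)\le\frac{4\varepsilon}L\int|\nabla h|^2d\pi+3\int\beta Fh^2\,d\pi+\log N(\beta)\int h^2\,d\pi. \tag{15}
$$
The first term is at most $4\mathcal E(f)/L$, because $\varepsilon\pi\le w$. The last is at most $Cd\Lambda\|h\|_\pi^2$.

For the middle term, let $s:=\beta/(1+\eta)$. By Lemma 2.2 (i),
$$
\beta F\,\pi\le e\,\beta Fe^{-(\beta-s)F}\,\pi_s\le\frac\beta{\beta-s}\,\pi_s\le Cd\Lambda\,\pi_s .
$$
Applying (11) at $s$ and at $\beta$, we bound (15) by $C\kappa d^2\Lambda^3\mathcal E(f)/L$. Rothaus' lemma [1, Lemma 5.1.4] gives $\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi(h^2)+2\|h\|_\pi^2$, which completes the proof of (13).

Finally, an inequality $\operatorname{Ent}_\pi(f^2)\le A\,\mathcal E(f)$ implies decay of the relative entropy at rate $4/A$ [1, Theorem 5.2.1]. This gives (14). ∎

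## 4. A derivative-free sampler

We now turn the argument into an algorithm that uses only values of $F$ and has no discretization bias. The level $j$ becomes an auxiliary variable, which gives simulated tempering [11]. Sections 4.1 and 4.2 assume (F-c), and Section 4.3 removes it.

### 4.1 Relaxation time of simulated tempering

We add to the ladder a Gaussian level $p_0:=\gamma_{(1+1/d)/(s_1m)}$, which can be sampled directly.

**Lemma 4.1.** *Under (F-c), we have $p_1\le13p_0$. Moreover, for $s\le s_1$, the number $Z(s)$ is within a factor $e^{3/2}$ of $e^{-sF(0)}(2\pi/(sm))^{d/2}$.*

*Proof.* We use the elementary inequalities
$$
(|x|-R)_+^2\ge\tfrac d{d+1}|x|^2-dR^2,
\qquad
(|x|+R)^2\le\tfrac{d+1}d|x|^2+(d+1)R^2 .
$$
Since $smdR^2\le1$, assumptions (F-b) and (F-c) give
$$
e^{-1}\exp\Big(-\frac{sm(d+1)}{2d}|x|^2\Big)\le e^{-sF(x)}\le e^{1/2}\exp\Big(-\frac{smd}{2(d+1)}|x|^2\Big).
$$
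Hence $e^{-3/2}\le(sm/2\pi)^{d/2}Z(s)\le e$ and $p_1\le e^{5/2}p_0$. Also $0\le sF(0)\le1/2$ by (F-c), which gives the second claim. ∎

Let $\hat Z_1,\hat Z_2,\dots$ be positive weights, and set $\hat p_0:=p_0$ and $\hat p_j:=e^{-s_jF}/\hat Z_j$. We call the weights *accurate* if $\frac12\le\hat Z_j/Z_j\le2$. The proposal variances are
$$
t_j:=\frac1L\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\quad(1\le j<J),\qquad t_J:=t_{J-1}.
$$
For $0\le k\le J$, the chain $\mathsf S_k$ on $\mathbb R^d\times\{0,\dots,k\}$ moves from $(x,j)$ as follows.

1. With probability $1/2$, it stays put.
2. With probability $1/4$, it proposes $j'=j\pm1$ with a uniform sign. It rejects if $j'\notin\{0,\dots,k\}$, and otherwise accepts with probability $1\wedge\hat p_{j'}(x)/\hat p_j(x)$.
3. With probability $1/4$, it updates $x$. If $j=0$, it draws a fresh sample of $p_0$. If $j\ge1$, it proposes $y=x+\sqrt{t_j}\,G$ and accepts with probability $1\wedge e^{-s_j(F(y)-F(x))}$.

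The chain is reversible with respect to $\mu_k(dx,j)\propto\hat p_j(x)\,dx$. Each step needs at most one new value of $F$. Let $\kappa_k$ be the maximum of $1$ and the numbers $K(s_i,s_l)$ with $1\le i<l\le k$. Then $\kappa_k\le\kappa$.

**Theorem 4.2.** *Assume (F-a)–(F-c). For an admissible ladder and accurate weights, the spectral gap of $\mathsf S_k$ is at least*
$$
\frac1{2000\,\kappa_kJ^2}.
$$
*With the ladder of Lemma 2.2 (ii), the relaxation time of $\mathsf S_J$ is therefore at most $C\kappa d^2\Lambda^2$.*

*Proof.* Replacing exact weights by accurate ones changes the unnormalized invariant measure and the unnormalized Dirichlet form by factors in $[\frac12,2]$. The gap thus changes by a factor of at most $4$, and we may take $\hat Z_j=Z_j$.

Let $f=(f_0,\dots,f_k)$ be bounded, and let $\bar f:=\int f_0p_0\,dx$. The Dirichlet form of $f$ equals $D/(8(k+1))$, where
$$
D:=2\|f_0-\bar f\|_{p_0}^2+\sum_{j=0}^{k-1}V_j+\sum_{j=1}^kH_j,
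\qquad
V_j:=\int(f_{j+1}-f_j)^2\,(p_j\wedge p_{j+1})\,dx,
$$
$$
H_j:=\iint(f_j(x)-f_j(y))^2\,\big(p_j(x)\wedge p_j(y)\big)\,\gamma_{t_j}(x-y)\,dx\,dy .
$$
Define $h_0:=f_1-\bar f$ and $h_j:=f_{j+1}-P_{t_j}f_j$ for $1\le j<k$. We first bound each $h_j$ by terms of $D$. By Lemma 4.1,
$$
\|h_0\|_{p_1}^2\le26\big(V_0+\|f_0-\bar f\|_{p_0}^2\big). \tag{16}
$$

Let $1\le j<k$, and write $r=s_j$, $s=s_{j+1}$ and $Y=x+\sqrt{t_j}\,G$. Since $1-rLt_j=r/s$, the bounds (5) and a Gaussian integral give
$$
\mathbb E\,e^{rF(Y)}\le\Big(\frac sr\Big)^{d/2}\exp\Big(rF(x)+\frac{(s-r)|g|^2}{2L}\Big)\le e^{1/2}e^{sF(x)}.
$$
Combining this with (6) and (7), we find that for every $x$,
$$
\mathbb E\,\frac{p_{j+1}(x)}{p_j(x)\wedge p_j(Y)}
\le\frac{p_{j+1}(x)}{p_j(x)}+\mathbb E\,\frac{p_{j+1}(x)}{p_j(Y)}\le e+e^{3/2}<8 .
$$
Cauchy–Schwarz now yields
$$
p_{j+1}(x)\,|f_j(x)-P_{t_j}f_j(x)|^2\le8\,\mathbb E\big[(f_j(x)-f_j(Y))^2\,\big(p_j(x)\wedge p_j(Y)\big)\big].
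$$
We integrate in $x$. Since also $\|f_{j+1}-f_j\|_{p_{j+1}}^2\le eV_j$ by (7), we obtain
$$
\|h_j\|_{p_{j+1}}^2\le2eV_j+16H_j. \tag{17}
$$
By (16) and (17), $\sum_{j<k}\|h_j\|_{p_{j+1}}^2\le26D$.

For $1\le l\le k$, the definition of the $h_j$ telescopes:
$$
f_l-\bar f=\sum_{j=0}^{l-1}P_{T_{j,l}}h_j,
\qquad
T_{j,l}:=t_{j+1}+\dots+t_{l-1}=\frac1L\Big(\frac1{s_{j+1}}-\frac1{s_l}\Big).
$$
Jensen's inequality and Theorem 3.1 give $\|P_{T_{j,l}}h_j\|_{p_l}^2\le\kappa_k\|h_j\|_{p_{j+1}}^2$. The factor $\kappa_k$ appears only once, however far apart the levels are. Therefore
$$
\|f_l-\bar f\|_{p_l}^2\le26\,\kappa_kJD .
$$
This also holds for $l=0$. Averaging over $l$ gives $\operatorname{Var}_{\mu_k}(f)\le26\kappa_kJD$. As $k+1\le2J$, the gap for exact weights is at least $1/(416\kappa_kJ^2)$. ∎

### 4.2 Learning the weights and the running time

We estimate the weights one level at a time, as in [6, 7]. Since $\kappa_k$ depends only on partition functions, the same estimates tell the algorithm how long to run.

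Use the geometric ladder, and suppose that $\hat Z_1,\dots,\hat Z_k$ are available. We extend them to a function $\hat Z$ on $(0,s_k]$. On $[s_1,s_k]$, we interpolate $\log\hat Z$ linearly between the levels. For $s<s_1$, we use the explicit approximation in Lemma 4.1. Let $\hat\kappa_k$ be defined like $\kappa_k$, with $\hat Z$ in place of $Z$ in (2).

Suppose the weights are accurate. On $[s_j,s_{j+1}]$, both $Z$ and its log-linear interpolant lie in $[Z_{j+1},Z_j]$. By (6) and Lemma 4.1, $\hat Z$ is then within a factor $6$ of $Z$ on $(0,s_k]$. Hence
$$
6^{-3}\kappa_k\le\hat\kappa_k\le6^3\kappa_k. \tag{18}
$$

**Algorithm.** The input is $d,L,m,R,\varepsilon$ and an accuracy $\delta\in(0,\frac12]$. Let $C_1,C_2$ be large universal constants, and let $M:=\lceil C_1J\log(J/\delta)\rceil$. For $k=0,\dots,J$, do the following.

1. Run $M$ independent copies of $\mathsf S_k$ for $n_k:=\lceil C_2\hat\kappa_kJ^2\log(J/\delta)\rceil$ steps. Start each copy at level $0$ from a sample of $p_0$. Call the endpoints $(X_i,I_i)$.
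2. If $k<J$, set
$$
\hat Z_{k+1}:=\frac{\sum_i\mathbf 1_{\{I_i=k\}}\,e^{-s_{k+1}F(X_i)}/\hat p_k(X_i)}{\sum_i\mathbf 1_{\{I_i=0\}}}. \tag{19}
$$
3. If $k=J$, return the first $X_i$ with $I_i=J$.

If a sum in (19) vanishes, or if no index qualifies in step 3, the algorithm stops and returns $0$.

**Theorem 4.3.** *Assume (F-a)–(F-c). The law of the output is within $\delta$ of $\pi$ in total variation. With probability at least $1-\delta$, the estimate $\hat Z_J$ is within a factor $2$ of $Z(\beta)$, and the number of evaluations of $F$ is at most*
$$
C\,\kappa\,d^4\Lambda^8\log^2(d\Lambda/\delta). \tag{20}
$$

*Proof.* We condition on the stages before $k$ and suppose that they produced accurate weights. The normalizing constant $S:=\sum_{j\le k}\int\hat p_j\,dx$ of $\mu_k$ is at most $3J$. The initial law has density at most $S$ with respect to $\mu_k$.

The chain is lazy, so by Theorem 4.2 the law of each endpoint is within
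$$
\sqrt{3J}\,\exp\Big(-\frac{n_k}{2000\kappa_kJ^2}\Big)
$$
of $\mu_k$ in total variation. By (18), this is at most $\delta/(8JM)$ once $C_2$ is large in terms of $C_1$. We can thus couple the endpoints with $M$ independent samples of $\mu_k$, with failure probability at most $\delta/(8J)$.

Consider these exact samples, and let $k<J$. The summands in the denominator of (19) lie in $[0,1]$ and have mean $1/S$. Those in the numerator have mean $Z_{k+1}/S$, and they lie in $[0,26Z_{k+1}]$ by (7) and Lemma 4.1. By Chernoff's bound, both sums have relative error at most $1/3$, except with probability $4e^{-cM/J}\le\delta/(8J)$. In that case $\hat Z_{k+1}$ is accurate.

If $k=J$, level $J$ has probability at least $1/(6J)$ under $\mu_J$. Some sample lies at that level, except with probability at most $\delta/(8J)$. The first such sample has law $\pi$.

Summing over the $J+1$ stages, the total failure probability is at most $\delta$. When no failure occurs, (18) bounds the number of evaluations by $C\kappa J^4\log^2(J/\delta)$. Since $J\le Cd\Lambda^2$, this gives (20). ∎

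### 4.3 General growth at infinity

To remove (F-c), we deform $F$ into a quadratic far from the origin. The deformation has to be very slow, because multiplying $L$ by a constant multiplies $\kappa$ by a factor exponential in $d$. We can afford this, since $R$ enters (20) only through its logarithm.

**Theorem 4.4.** *Assume only (F-a) and (F-b). Let $\delta\in(0,\frac12]$ and $\Lambda':=d+\Lambda+\log\log(3/\delta)$. There is an algorithm, using only $d,L,m,R,\varepsilon,\delta$ and values of $F$, whose output has law within $2\delta$ of $\pi$ in total variation. With probability at least $1-\delta$, its number of evaluations is at most*
$$
C\,\kappa^2d^4(\Lambda')^8\log^2(d\Lambda'/\delta).
$$

*Proof.* Let $\bar s:=\beta/(d\Lambda)$, and define a radius $\varrho$ by
$$
\varrho^2:=9d^2R^2+\frac{16}{\bar sm}\log\frac{(8L/m)^{d/2}}\delta .
$$
By Lemma 2.1 (iii),
$$
\pi_s(|x|>\varrho)\le\delta\qquad\text{for }\bar s\le s\le\beta. \tag{21}
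$$

Put $\tilde m:=(1+1/d)L$, $Q(x):=F(0)+\frac{\tilde m}2|x|^2$ and $\psi:=Q-F$. The function $\psi$ is convex. Lemma 2.1 (i) gives $0\le F\le\frac L2(|x|+R)^2$. Hence $|\psi|\le CL(|x|+R)^2$ everywhere, and $\psi\ge0$ for $|x|\ge3dR$. By convexity, $|\nabla\psi|\le CL|x|$ almost everywhere on $\{|x|\ge R\}$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a large universal constant $A$, set
$$
\chi(x):=\chi_0\Big(\frac{\log(|x|/\varrho)}{Ad}\Big),
\qquad
\tilde F:=Q-\chi\psi=F+(1-\chi)\psi .
$$
Then $\tilde F\ge F$ everywhere and $\tilde F=F$ for $|x|\le\varrho$. Also $\tilde F=Q$ for $|x|\ge\tilde R:=\varrho e^{Ad}$.

We have $|\nabla\chi|\le C/(Ad|x|)$ and $\|\nabla^2\chi\|_{\rm op}\le C/(Ad|x|^2)$. For $A$ large, it follows that in the sense of distributions,
$$
\nabla^2\tilde F=\tilde mI-\chi\nabla^2\psi-\nabla\chi\otimes\nabla\psi-\nabla\psi\otimes\nabla\chi-\psi\nabla^2\chi\preceq\tilde LI,
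\qquad\tilde L:=\Big(1+\frac2d\Big)L .
$$
Moreover $\min\tilde F=0$ and $\tilde F\le\max\{F,Q\}\le\frac{\tilde m}2(|x|+R)^2$. Thus $\tilde F$ satisfies (F-a)–(F-c) with parameters $(\tilde L,\tilde m,\tilde R)$. Its logarithmic factor (3) is at most $C\Lambda'$.

Let $\tilde N,\tilde K,\tilde\kappa,\tilde\pi$ be the objects associated with $\tilde F$. We have $1\le\tilde N\le eN$. If $s\ge\bar s$, then $\tilde N(s)\ge N(s)/2$ by (21), and so $\tilde K(r,s)\le2e^2\kappa$. If $s<\bar s$, then Lemma 3.2 gives $\tilde K(r,s)\le e^2N(r)N(s-r)\le C\kappa^2$. Hence $\tilde\kappa\le C\kappa^2$.

Finally, $\tilde\pi\ge\pi$ on $\{|x|\le\varrho\}$, so the two laws are within $\delta$ in total variation by (21). Once $F(0)$ is known, each value of $\tilde F$ costs one value of $F$. We conclude by applying Theorem 4.3 to $\tilde F$. ∎

## 5. Optimality of the dependence on κ

We consider arbitrary randomized adaptive algorithms. A query at $x$ returns the germ of $F$ at $x$, and in particular its value and all derivatives that exist there. We use the hidden-well method of [7, 8]. The well has curvature exactly $L$ and a random scale, so that no factor depending on $d$ is lost.

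**Theorem 5.1.** *Let $d\ge1$, $L>0$, $\varepsilon>0$ and $\kappa_0\ge10$. Set*
$$
m:=L\kappa_0^{-2/d},\qquad H:=\varepsilon\log(10\kappa_0),\qquad R:=11d\sqrt{H/m}.
$$
*Suppose that an algorithm samples $\pi$ within $1/10$ in total variation for every potential satisfying (F-a)–(F-c) with $\kappa\le121\kappa_0$. Then, on one of these potentials, it makes at least $\lfloor\kappa_0/10\rfloor$ queries with probability at least $3/5$.*

For these parameters, $\Lambda\le C\log(d\kappa_0)$. Theorem 4.3 is therefore optimal on this class, up to a factor polynomial in $d$ and $\log\kappa_0$.

*Proof.* Let $F_\circ(x):=\frac m2|x|^2$. This potential belongs to the class, with $\kappa=\kappa_0$. Define
$$
y_0^2:=\frac{2HLd}{m(L-m)},\qquad\theta^2:=\Big(1+\frac1d\Big)\frac mL .
$$
Then $\theta^d\le e^{1/2}/\kappa_0<1$. Also $L/m\ge10^{2/d}\ge1+4/d$, which gives $y_0^2\le4d^2H/m$.

For $y_0\le|y|\le ey_0$, let $B_y$ be the closed ball with center $y$ and radius $\varrho_y$, where
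$$
\varrho_y^2:=\frac mL|y|^2+\frac{2H}{L-m}\le\theta^2|y|^2 .
$$
This ball lies in $\{|x|\le R\}$, because $2ey_0\le R$. With $z:=(1-m/L)y$, completing the square gives
$$
F_y(x):=\min\Big\{F_\circ(x),\ \frac L2|x-z|^2-H\Big\}
=F_\circ(x)-\frac{L-m}2\big(\varrho_y^2-|x-y|^2\big)_+ .
$$

We check that $F_y$ belongs to the class. A minimum of concave functions is concave, so (F-a) holds. Since $\min F_y=-H$ and $F_y=F_\circ$ outside $B_y$, (F-b) holds. Since $F_y\le F_\circ$ and $H\le mR^2/2$, (F-c) holds. For $s\le\beta$, the partition function $Z_y$ of $F_y$ satisfies
$$
\max\{\kappa_0,e^{sH}\}\le(sL/2\pi)^{d/2}Z_y(s)\le\kappa_0+e^{sH}\le11\kappa_0 .
$$
By (2), $F_y$ has $\kappa\le121\kappa_0$. Taking $s=\beta$ also shows that the Gibbs distribution of $F_y$ gives mass at most $1/10$ to the complement of $B_y$.

Now let $y$ be random, with uniform direction and with $\log(|y|/y_0)$ independently uniform on $[0,1]$. Fix a point $x$. If $x\in B_y$, then $|x-y|\le\theta|y|$. This forces the angle between $x$ and $y$ to be at most $\arcsin\theta$, and it forces $|x|/(1+\theta)\le|y|\le|x|/(1-\theta)$.

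A cap of angular radius $\arcsin\theta$ on the unit sphere has relative area at most $\theta^{d-1}$. Indeed, its convex hull lies in a ball of radius $\theta$, and surface area is monotone under inclusion of convex bodies. For $d=1$ the bound is trivial. Hence
$$
\mathbb P(x\in B_y)\le\theta^{d-1}\min\Big\{1,\log\frac{1+\theta}{1-\theta}\Big\}\le3\theta^d\le\frac5{\kappa_0}. \tag{22}
$$

Run the algorithm on $F_\circ$ and on $F_y$ with the same random seed, independent of $y$. Let $E$ be the event that the run on $F_\circ$ stops after fewer than $\lfloor\kappa_0/10\rfloor$ queries. On $E$, its queries and its output form at most $\kappa_0/10$ points. By (22), $B_y$ misses all of them with conditional probability at least $1/2$. In that case the two runs coincide, and the output on $F_y$ lies outside $B_y$. By the accuracy assumption, the output on $F_y$ lies outside $B_y$ with probability at most $1/5$. Therefore $\mathbb P(E)\le2/5$. ∎

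## 6. Examples

We evaluate $\kappa$ for four families. By (2), if $1\le(sL/2\pi)^{d/2}Z(s)\le B$ for all $s\le\beta$, for some choice of the additive constant in $F$, then $\kappa\le B^2$.

In the first two examples, we use quadratics
$$
Q_i(x):=\tfrac12(x-z_i)^{\mathsf T}\Sigma_i^{-1}(x-z_i),\qquad i=1,\dots,k,
$$
with $|z_i|\le R_0$, $\Sigma_i\succeq I$ and $\det\Sigma_i\le D$. The algorithms know neither the $z_i$ nor the $\Sigma_i$.

**Example I (Gaussian mixtures with arbitrary weights).** Let $\varepsilon=1$ and $e^{-F}=\sum_i\alpha_ie^{-Q_i}$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Assumptions (F-a) and (F-b) hold with $L=1$, $m=1/D$ and $R=2\sqrt D(1+R_0)$. For $s\le1$, concavity and subadditivity of $u\mapsto u^s$ give
$$
\sum_i\alpha_ie^{-sQ_i}\le e^{-sF}\le\sum_ie^{-sQ_i}.
$$
Thus $\kappa\le k^2D$. By Theorem 4.4, the cost is polynomial in $k$, $d$, $D$, $\log(2+R_0)$ and $\log(1/\delta)$, whatever the weights.

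When all $\Sigma_i=I$, assumption (F-c) holds as well. Theorem 4.2 then gives relaxation time at most $Ck^2d^2\log^2(2+d+R_0)$. For comparison, the bounds in [6, 7, 18] are polynomial in $R_0$, although [7, 18] allow non-Gaussian components.

**Example II (a lower bound on the landscape).** Let $F$ be any potential that satisfies (F-a) and $F-F_*\ge L\min_iQ_i$. Then (F-b) holds with $m=L/D$, and $N(s)\le k\sqrt D$ for every $s$. Hence $\kappa\le k^2D$ at every temperature. The cost is polynomial in $k$, $d$, $D$, $\log(2+LR_0^2/\varepsilon)$ and $\log(1/\delta)$. The difference $F-L\min_iQ_i$ may be unbounded, and nothing is assumed about the critical points of $F$ or about mixing within a well.

**Example III (a continuum of wells).** Let $A\subset\{|z|\le R\}$ be a union of $k$ compact sets $A_i$, each of Gaussian width $\mathbb E\sup_{z\in A_i}G\cdot z$ at most $W$. Let $h$ be continuous on $A$ with $\min h=0$, and set
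$$
F(x)=\min_{z\in A}\Big\{\frac L2|x-z|^2+h(z)\Big\}.
$$
Assumptions (F-a)–(F-c) hold with $m=L$. For a compact set $S$, the inequality of McMullen and Vitale [15] states that
$$
(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,S)^2/2}\,dx\le\exp\Big(\mathbb E\sup_{z\in S}G\cdot z\Big).
$$
Applying it to the sets $\sqrt{sL}\,A_i$ gives $N(s)\le ke^{W\sqrt{sL}}$. Hence $\kappa\le k^2e^{2W\sqrt{L/\varepsilon}}$, uniformly in $d$ and in the depths $h$.

**Example IV (nonconvexity in an unknown subspace).** Let $\Pi$ be an unknown orthogonal projection of rank $n$, and let
$$
F(x)=U(\Pi x)+\tfrac L2|x-\Pi x|^2,
$$
where $U$ is any potential satisfying (F-a) and (F-b) on the range of $\Pi$. Then $F$ satisfies the same assumptions. The harmonic directions cancel in (4), so Lemma 2.1 (ii) gives $\kappa\le4(4eLR^2/\varepsilon)^n$. For fixed $n$, the cost is polynomial in $d$ and $LR^2/\varepsilon$, whatever the barriers of $U$.

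## 7. Concluding remarks

For potentials with a Hessian bounded from above and at least quadratic growth, the partition function is enough to choose the interfaces of a hybrid dynamics and to bound its convergence rate. It also lets a derivative-free sampler determine its own running time. Apart from $\kappa$, every factor in these bounds is polynomial in the dimension.

The optimality in Theorem 5.1 is a worst-case statement. The number $\kappa$ is exponential in $d$ when the wells are much softer than $L$ in a positive fraction of the directions. Some such potentials, for instance convex ones, are easy to sample for other reasons. It would be useful to have a version of Theorem 3.1 in which the quadratic in (F-a) is replaced by a general convex well. We have not optimized the powers of $d$ and $\Lambda$, and we do not know whether $\kappa^2$ can be replaced by $\kappa$ in Theorem 4.4.
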